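# A Two-Point Inequality for Accelerated Geodesically Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Liu, Shang, Cheng, Cheng and Jiao, which states that their implicit Riemannian method converges at the rate $O((1-\sqrt{\mu/L})^k)$ on geodesically strongly convex problems. We first prove an inequality for two arbitrary points by expanding one square in one tangent space. The theorem follows by applying this inequality to the two current iterates. The proof recovers the published bound with its exact constant, and also improves the rate to $O((1-\sqrt{\mu/L})^{2k})$. Moreover, we state explicitly the initialization condition that the original proof uses, without which the published bound is false. Finally, we include the companion $O(1/k^2)$ bound and a consequence for matrix Karcher means.

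## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad x\in\mathcal X\subset\mathcal M, \tag{1}$$

where $\mathcal X$ is a geodesically convex subset of a Riemannian manifold $\mathcal M$, and $f$ is geodesically convex ($G$-convex) and geodesically $L$-smooth ($G$-$L$-smooth). Zhang and Sra [12] established global rates for Riemannian gradient descent on such problems. Liu et al. [8] then proposed an analogue of Nesterov's method [10], in which the extrapolated point $y_k$ is defined by a nonlinear equation. For $\mu$-strongly $G$-convex $f$, their main result [8, Theorem 1] is

$$f(x_{k+1})-f(x_\star)\le\Big(1-\sqrt{\mu/L}\Big)^k\left[f(x_0)-f(x_\star)+\frac{1-\sqrt{\mu/L}}{2\beta}\|z_0\|^2\right], \tag{2}$$

where $x_\star$ solves (1), $\beta=4/\sqrt{\mu L}-1/L$, and $z_0=(1-\sqrt{\mu/L})\,\mathrm{Exp}_{y_0}^{-1}(x_0)$. No curvature bound appears in (2).

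As pointed out in [13], the equation for $y_k$ may be as hard to solve as (1). Later work therefore turned to other algorithms, with local acceleration [13], eventual acceleration [1], or acceleration on regions of bounded curvature [7, 9]. See [14, 15] for very recent results. These analyses use curvature comparison estimates and do not yield (2). To our knowledge, the proof in [8] remains the simplest available proof of (2).

### 1.1 Motivation and Challenges

The proof in [8] follows the usual analysis of Nesterov's method. A three-point inequality for the gradient step is written at $x_k$ and at $x_\star$. The second copy is weakened by two applications of the Cauchy–Schwarz inequality, and the two copies are averaged with chosen weights. The value of $\beta$ makes the result match a separate identity for the momentum. A weighted telescoping sum then finishes the proof.

However, the method is closer to a proximal method than to Nesterov's. In Euclidean space, with $\rho=1-\sqrt{\mu/L}$ and $\lambda=\beta/\rho$, the equation for $y_k$ reads

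$$y_k+\lambda\nabla f(y_k)=x_k+\sqrt\rho\,(y_{k-1}-x_{k-1}).$$

This is an inertial proximal step, of the kind studied by Alvarez and Attouch [2, 3], with a long step-size $\lambda\ge3/\sqrt{\mu L}$. One expects such a step to gain a factor $1+\lambda\mu$ by itself, which is already more than (2) requires. What is needed is an estimate that delivers this factor on any manifold and with arbitrary inertia.

The ingredients of our estimate are classical. The gradient inequality (5) below is due to Polyak [11]. Function gap plus kinetic energy is the standard Lyapunov function for inertial methods [2], and Danilova et al. [6] combined it with Polyak's inequality to obtain a non-accelerated rate for the explicit Euclidean heavy ball method. Contraction of function values under exact Euclidean proximal steps is also known, see for example [4, Appendix B.2]. Our energy is the one implicit in the telescoping sum of [8], and the square we expand is also expanded there. The additional observation is that, if one keeps the strong convexity term between $x_k$ and $y_k$, which [8] discards, the resulting four terms factor. This makes the averaging and the matching of coefficients unnecessary.

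### 1.2 Contributions

- We reduce (2) to one inequality for two arbitrary points (Lemma 1). It has a three-line proof, and involves neither the algorithm nor $L$.
- We deduce (2) in every case covered by the original proof. The same calculation squares the contraction factor and gives a bound for all initial points (Theorem 1).
- For completeness, we prove the $O(1/k^2)$ bound of [8] for general $G$-convex problems (Theorem 2). That proof condenses the argument of [8], and we claim no new idea for it.

## 2 Notation and Preliminaries

We work in the setting of [8]. Any two points of $\mathcal X$ are joined by a unique geodesic, so that $\mathrm{Exp}_y^{-1}(x)\in T_y\mathcal M$ is defined and has norm $d(x,y)$. Parallel transport $\Gamma_x^y:T_x\mathcal M\to T_y\mathcal M$ is a linear isometry. We omit base points from norms and inner products, and write

$$h(x)=f(x)-f(x_\star)\ge0.$$

For $x,y\in\mathcal X$, put $v=\mathrm{Exp}_y^{-1}(x)$ and $g=\mathrm{grad}f(y)$. The function $f$ is $\mu$-strongly $G$-convex if, for all such $x,y$,

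$$h(x)\ge h(y)+\langle g,v\rangle+\frac\mu2\|v\|^2, \tag{3}$$

and $G$-convex if this holds with $\mu=0$. It is $G$-$L$-smooth if, for all such $x,y$,

$$h(x)\le h(y)+\langle g,v\rangle+\frac L2\|v\|^2. \tag{4}$$

We use one standard consequence of each definition. For $\mu>0$, taking $x=x_\star$ in (3) and using $\langle g,v\rangle+\frac\mu2\|v\|^2\ge-\frac1{2\mu}\|g\|^2$ gives

$$\|g\|^2\ge2\mu\,h(y). \tag{5}$$

For $0<\eta\le1/L$ and $\mathrm{Exp}_y(-\eta g)\in\mathcal X$, taking $v=-\eta g$ in (4) gives

$$h(\mathrm{Exp}_y(-\eta g))\le h(y)-\frac\eta2\|g\|^2. \tag{6}$$

## 3 The Accelerated Method for Geodesically Convex Optimization

In this section, we recall the two algorithms of [8] and state our key lemma. Both algorithms start from $x_0,y_0\in\mathcal X$ and a step-size $0<\eta\le1/L$. With

$$g_k=\mathrm{grad}f(y_k),\qquad v_k=\mathrm{Exp}_{y_k}^{-1}(x_k),$$

iteration $k\ge1$ sets $x_k=\mathrm{Exp}_{y_{k-1}}(-\eta g_{k-1})$ and then solves an equation for $y_k$. As in [8], the theorems concern any sequence in $\mathcal X$ that obeys these rules. They make no assertion about the solvability of the equations or the cost of solving them.

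### 3.1 Geodesically Strongly Convex Cases

Let $0<\mu\le L$, and set

$$q=\sqrt{\mu/L},\qquad \rho=1-q,\qquad \beta=\frac4{\sqrt{\mu L}}-\frac1L,\qquad z_k=\rho v_k.$$

**Algorithm 1** determines $y_k$ from [8, Equation (4)], namely

$$\Gamma_{y_k}^{y_{k-1}}(\rho v_k-\beta g_k)=\rho^{3/2}v_{k-1}. \tag{7}$$

### 3.2 Geodesically Convex Cases

Let $\mathcal X$ have diameter at most $D$, fix $\alpha\ge3$, and set

$$t_k=\frac k{\alpha-1},\qquad s_k=t_k+1,\qquad w_k=t_kv_k-D\frac{g_k}{\|g_k\|}.$$

If $g_k=0$, any unit vector may replace $g_k/\|g_k\|$. **Algorithm 2** determines $y_k$ from [8, Equation (5)], namely

$$\Gamma_{y_k}^{y_{k-1}}w_k=w_{k-1}+\eta s_{k-1}g_{k-1}. \tag{8}$$

### 3.3 Key Lemma

**Lemma 1** (Two-point inequality). *Let $f$ be $\mu$-strongly $G$-convex with $\mu>0$. For any $x,y\in\mathcal X$ and $\lambda>0$, with $v=\mathrm{Exp}_y^{-1}(x)$ and $g=\mathrm{grad}f(y)$,*

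$$(1+\lambda\mu)\left(h(y)+\frac{\|v\|^2}{2\lambda}\right)\le h(x)+\frac{\|v-\lambda g\|^2}{2\lambda}. \tag{9}$$

The proof is in Section A of the Supplementary Materials. For $f(x)=\frac\mu2\|x\|^2$ on $\mathbb R^d$, equality holds for all $x$, $y$ and $\lambda$.

For the usual initialization $y_0=x_0$, the lemma gives (2) at once. Suppose $\mu<L$, and apply (9) to $(x_k,y_k)$ with $\lambda=\beta/\rho$. We have $h(x_k)\le h(y_{k-1})$ by (6), and $\|v_k-\lambda g_k\|\le\|v_{k-1}\|$ by (7). Hence each iteration divides $h(y_k)+\|v_k\|^2/(2\lambda)$ by at least $1+\lambda\mu$, and $1+\lambda\mu\ge1/\rho$ because $\beta\mu\ge q$. Since $v_0=0$,

$$h(x_{k+1})\le h(y_k)\le\rho^kh(x_0).$$

## 4 Convergence Analysis

In this section, we state the result for general initial points. Its proof is the same single application of Lemma 1, except that we retain the gains from the gradient step and from the damping in (7).

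**Theorem 1** (Strongly $G$-convex). *Let $f$ be $\mu$-strongly $G$-convex and $G$-$L$-smooth. For any $x_0,y_0\in\mathcal X$ and all $k\ge0$, the iterates of Algorithm 1 satisfy*

$$f(x_{k+1})-f(x_\star)\le\theta^k\left[f(x_1)-f(x_\star)+\frac{\|z_0\|^2}{2\beta}\right],\qquad \theta=\frac{\rho\,(1-\eta\mu)}{\rho+\beta\mu}. \tag{10}$$

*If $\eta=1/L$, then $\theta\le(1-\sqrt{\mu/L})^2$. If in addition $f(y_0)\le f(x_0)$, then (2) holds for all $k\ge0$.*

The proof is in Section B of the Supplementary Materials. The two conditions in the last part lose nothing relative to [8]. The proof there takes $\eta=1/L$, and uses its momentum identity at $k=0$ under the assumption $z_{-1}=z_0$. Section C shows that this assumption implies $f(y_0)\le f(x_0)$, and that (2) can fail for unrestricted initial points. Table 1 compares the two proofs.

Table 1: Comparison of the two analyses of Algorithm 1.

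| | Liu et al. [8] | Ours |
|---|---|---|
| Main estimate | three-point inequality used twice, and a momentum identity | Lemma 1, used once |
| Averaging weights | $1-q$ and $q$ | none |
| Role of $\beta$ | matched to the averaged inequality | (10) holds for every $\beta>0$ |
| Start of the recursion | extra index $-1$ | arbitrary $x_0,y_0$ |
| Rate for $\eta=1/L$ | $O((1-\sqrt{\mu/L})^k)$ | $O((1-\sqrt{\mu/L})^{2k})$ |

Theorem 1 counts solutions of (7) rather than gradient evaluations. It is therefore consistent with the oracle lower bounds for negatively curved spaces in [5]. For objectives that are only $G$-convex, the corresponding statement is as follows.

**Theorem 2** (General $G$-convex, [8]). *Let $f$ be $G$-convex and $G$-$L$-smooth, and let $\mathcal X$ have diameter at most $D$. For all $k\ge0$, the iterates of Algorithm 2 satisfy*

$$f(x_{k+1})-f(x_\star)\le\frac{(\alpha-1)^2D^2}{2\eta\,(k+\alpha-1)^2}.$$

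The proof is in Section D of the Supplementary Materials. This bound implies [8, Theorem 2], which is stated with $k+\alpha-2$ in the denominator.

## 5 Application for Matrix Karcher Mean Problems

Let $W_1,\dots,W_N$ be symmetric positive definite matrices, and let

$$f(X)=\frac1{2N}\sum_{i=1}^Nd^2(X,W_i),\qquad d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F.$$

The positive definite cone with this distance is a Hadamard manifold of bounded curvature. On such a manifold, each function $\frac12d^2(\cdot,W_i)$ is $1$-strongly $G$-convex (see [5, Lemma 10]), so we may take $\mu=1$. The gradient vanishes at the Karcher mean $X_\star$, and thus (3) gives $d^2(X,X_\star)\le2h(X)$.

Suppose that $\mathcal X$ contains $X_\star$ and the iterates, and that $f$ is $G$-$L$-smooth on $\mathcal X$. With $Y_0=X_0$ and $\eta=1/L$, Theorem 1 yields

$$d(X_{k+1},X_\star)\le\big(1-1/\sqrt L\big)^k\sqrt{2\,(f(X_0)-f(X_\star))}.$$

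Like (2), this applies to exact solutions of (7). It does not cover the explicit approximation in [8, Equation (14)].

## 6 Conclusions

In this paper, we derived the accelerated linear rate of [8] from a two-point inequality for strongly $G$-convex functions, and squared the contraction factor along the way. The proof shows that the implicit step alone accounts for the published rate, provided that the gradient step does not increase $f$. Since Lemma 1 holds for arbitrary pairs of points, it also applies to approximate solutions of (7). A natural next step is to use it to design stopping rules for an inner solver.

## References

[1] K. Ahn and S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. In *COLT*, 2020. arXiv:2001.08876.

[2] F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.*, 38:1102–1119, 2000.

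[3] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 9:3–11, 2001.

[4] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022. arXiv:2202.06386.

[5] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *COLT*, 2022. arXiv:2111.13263.

[6] M. Danilova, A. Kulakova, and B. Polyak. Non-monotone behavior of the heavy ball method. arXiv:1811.00658, 2018.

[7] J. Kim and I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. In *ICML*, 2022. arXiv:2202.02036.

[8] Y. Liu, F. Shang, J. Cheng, H. Cheng, and L. Jiao. Accelerated first-order methods for geodesically convex optimization on Riemannian manifolds. In *NIPS*, 2017.

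[9] D. Martínez-Rubio and S. Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. In *COLT*, 2023. arXiv:2211.14645.

[10] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27:372–376, 1983.

[11] B. T. Polyak. Gradient methods for the minimization of functionals. *USSR Comput. Math. Math. Phys.*, 3(4), 1963.

[12] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *COLT*, 2016.

[13] H. Zhang and S. Sra. Towards Riemannian accelerated gradient methods. arXiv:1806.02812, 2018.

[14] D. Zhou. Region-preserving accelerated gradient methods for geodesically convex optimization. arXiv:2610.41331, 2026.

[15] D. Zhou and M. Sugiyama. Centered weak discrete Riemannian gradients: A unified framework for Riemannian optimization. arXiv:2608.21862, 2026.

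---

# Supplementary Materials

Sections A and B, together with (5) and (6), form the complete proof of the main theorem.

## A Proof of Lemma 1

*Proof.* Expanding the square, and then applying (3) to the bracket and (5) to the gradient term, we get

$$\begin{aligned}
h(x)+\frac{\|v-\lambda g\|^2}{2\lambda}
&=\big[h(x)-\langle g,v\rangle\big]+\frac\lambda2\|g\|^2+\frac{\|v\|^2}{2\lambda}\\
&\ge h(y)+\frac\mu2\|v\|^2+\lambda\mu\,h(y)+\frac{\|v\|^2}{2\lambda}\\
&=(1+\lambda\mu)\left(h(y)+\frac{\|v\|^2}{2\lambda}\right).\qquad\square
\end{aligned}$$

## B Proof of Theorem 1

*Proof.* Suppose $\rho>0$, and put $\lambda=\beta/\rho$, so that $\theta=(1-\eta\mu)/(1+\lambda\mu)$. Let $E_k=h(x_{k+1})+\rho\|v_k\|^2/(2\lambda)$. For $k\ge1$,

$$E_k\le(1-\eta\mu)\left(h(y_k)+\frac{\|v_k\|^2}{2\lambda}\right)\le\theta\left(h(x_k)+\frac{\|v_k-\lambda g_k\|^2}{2\lambda}\right)=\theta E_{k-1}.$$

The first step uses (6), (5) and $\rho\le1-q^2\le1-\eta\mu$. The second is Lemma 1. The third follows by taking norms in (7). Since $E_0=h(x_1)+\|z_0\|^2/(2\beta)$, this proves (10). If $\rho=0$, then for $k\ge1$ equation (7) gives $g_k=0$, so $h(x_{k+1})=h(y_k)=0$ by (5), and (10) again holds (with $0^0=1$).

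Now let $\eta=1/L$. Since $\rho+\beta\mu=1+3q-q^2\ge1+q$, we have

$$\theta\le\frac{\rho\,(1-q^2)}{1+q}=\rho^2.$$

If $f(y_0)\le f(x_0)$, then $h(x_1)\le h(x_0)$ by (6), which gives (2) for $k=0$. For $k\ge1$ we have $\theta^k\le\rho^{k+1}$, so (10) gives

$$h(x_{k+1})\le\rho^{k+1}\left[h(x_0)+\frac{\|z_0\|^2}{2\beta}\right]\le\rho^k\left[h(x_0)+\frac{\rho\,\|z_0\|^2}{2\beta}\right],$$

which is (2). $\square$

## C The Initialization

**The assumption in [8] implies ours.** The proof in [8] uses identity (7) of that paper at $k=0$, with $z_{-1}=z_0$. After rearrangement, this says

$$\rho\,\langle g_0,v_0\rangle=\frac\beta2\|g_0\|^2+\frac q{2\beta}\|z_0\|^2.$$

Thus either $g_0=0$ or $\langle g_0,v_0\rangle>0$. In both cases, (3) gives $f(y_0)\le f(x_0)$.

**Some assumption is necessary.** Take $f(x)=x^2/2$ on $\mathcal X=[-1,1]$, with $\mu=1$, $L=4$, $\eta=1/4$, $x_0=0$ and $y_0=1$. Then $\rho=1/2$, $\beta=7/4$, $z_0=-1/2$ and $x_1=3/4$. At $k=0$, the left side of (2) is $9/32$, while the right side is $1/28$.

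## D Proof of Theorem 2

*Proof.* By $G$-convexity, $\langle g_k,v_k\rangle\le h(x_k)-h(y_k)$ and $h(y_k)\le-\langle g_k,\mathrm{Exp}_{y_k}^{-1}(x_\star)\rangle\le D\|g_k\|$. Hence

$$\langle g_k,w_k\rangle\le t_kh(x_k)-s_kh(y_k).$$

Expanding the square below, and using (6) and then this bound, we get

$$\begin{aligned}
P_k:=s_k^2h(x_{k+1})+\frac{\|w_k+\eta s_kg_k\|^2}{2\eta}
&\le s_k^2h(y_k)+s_k\langle g_k,w_k\rangle+\frac{\|w_k\|^2}{2\eta}\\
&\le s_kt_kh(x_k)+\frac{\|w_k\|^2}{2\eta}.
\end{aligned}$$

For $k=0$, the last expression equals $D^2/(2\eta)$. For $k\ge1$, it is at most $P_{k-1}$, by (8) and because $\alpha\ge3$ gives $s_kt_k\le(t_k+\frac12)^2\le s_{k-1}^2$. Therefore $s_k^2h(x_{k+1})\le P_k\le D^2/(2\eta)$, and substituting $s_k=(k+\alpha-1)/(\alpha-1)$ gives the claim. $\square$
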